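# Observability of Semilinear Wave Equations on a Hypercube from One Scalar Output under a Rough Probing Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observability conditions for n-D semilinear wave equations usually require distributed measurements and treat the nonlinearity as a perturbation. We show that on the unit hypercube, $n\ge2$, the nonlinearity allows a single sensor to suffice. We use one boundary actuator with a fixed sinusoidal profile and the collocated averaged sensor. For every $T>2$ we construct one scalar input, arbitrarily small in $H^{-1}$ but not integrable, that works for every globally Lipschitz non-affine nonlinearity $f(z)$. Under this input the scalar output on $(0,T)$ determines both $f$ and the finite-energy initial state. For known $f$ and bounded energy, the state depends Hölder continuously on the output, in a norm one derivative weaker than the energy norm. Uniqueness fails for affine $f$ and for $T<2$, and no integrable input works for all non-affine $f$.

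## 1 Introduction

Forward and backward observers recover the initial state of a reversible linear system from measurements on a finite interval [18]. They were extended to semilinear wave equations by Fridman [5] in 1-D, and by Fridman and Terushkin [6] on the unit n-D hypercube. In [6] the velocity is measured at every point of $n$ faces. The Lipschitz constant of the nonlinearity has to be small, and the certified observability time grows with it. Carleman estimates remove such smallness restrictions under multiplier-type conditions (see e.g. [20]). The role of the geometric control condition [1] for nonlinear and time-dependent terms is studied in [11,12]. In these works the sensor is distributed, and the linear part is observable by itself.

We ask whether the nonlinearity can supply observability that the linear part lacks. For $n\ge2$ the linear wave equation on the hypercube has two limitations. No finite number of scalar sensors determines its state, however long one measures. Moreover, even the complete measurement of [6] gives no Hölder stability for $T<2\sqrt n$. An input cannot help, because it cancels in the difference of two solutions. For nonlinear systems the input matters, and in finite dimensions Sussmann [23] proved the existence of universal distinguishing inputs.

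We show that one input removes both limitations as soon as the equation is nonlinear. With the actuator and sensor described in Section 2, one scalar record of any length $T>2$ determines the n-D state with Hölder stability (Theorem 1). The nonlinearity $f(z,x,t)$ must satisfy the Lipschitz condition (2.3), with an arbitrary constant, and be non-affine in $z$ at each $(x,t)$. The threshold $2$ is optimal in every dimension $n\ge2$. The same record determines an unknown non-affine $f(z)$, and an unknown non-affine $f(z,x)$ up to a stationary shift of the state (Theorem 2). The input is rough, the stability holds in a weak norm, and the Hölder exponent that we obtain is small.

The closest results come from inverse problems, where Kurylev, Lassas and Uhlmann [9] introduced nonlinear wave interaction as a source of information. General odd nonlinearities were recovered by high-frequency waves in [19], and initial data together with nonlinearities in [13,16]. A scalar functional of the output suffices in [10], and observation at one point in [14]. These works use infinite families of spatially distributed inputs. Packing many experiments into one source goes back to [7,4], for linear equations with distributed measurements. Here there is one experiment, and both signals are functions of time only.

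The mechanism is specific to the hypercube. The input launches $2n$ plane waves with phases $t\pm x_p$, and the sum of the two phases in direction $p$ does not depend on $p$. This gives an exact resonance, in the sense of nonlinear geometric optics [8], which we localize near any chosen point. We combine it with averaging by dither [24] and with the classical separation of ridge functions by directional differences (cf. [2]).

*Notation:* $X=(x,t)$. The norm of $BV(Q)$ is the $L^1$ norm plus the total variation in $X$. $H^{-1}(0,T)$ is the dual of $H^1_0(0,T)$. The difference operator $D_\rho g(a)=g(a+\rho)-g(a)$ always acts on the first, scalar, argument. Constants $C$, $c$ and those implied by $O(\cdot)$ are independent of the level $j$, the probe and the amplitudes introduced below. They depend on the initial states only through a bound on their energy.

## 2 Probing of n-D wave equations

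### 2.1 System under study

Let $\Omega=(0,1)^n$ with $n\ge2$, and $Q=\Omega\times(0,T)$. Denote by $\Gamma_D$ the union of the faces $x_p=0$, and by $\Gamma_N$ the union of the faces $\Gamma_{N,p}=\{x_p=1\}$. Fix distinct positive numbers $\beta_1,\dots,\beta_n$ and put
$$b_p(x)=\prod_{q\ne p}\sin\frac{\pi x_q}{2},\qquad b=\beta_pb_p\ \text{ on }\Gamma_{N,p}.$$
Distinct weights are needed to tell a state from its images under permutations of the coordinates. Consider
$$\begin{aligned}
&z_{tt}=\Delta z+f(z,x,t)\ \text{ in }Q,\\
&z=0\ \text{ on }\Gamma_D,\qquad \partial_\nu z=b(x)u(t)\ \text{ on }\Gamma_N,\\
&z(\cdot,0)=z_0,\qquad z_t(\cdot,0)=z_1,
\end{aligned}\tag{2.1}$$
with the scalar output
$$y(t)=\int_{\Gamma_N}b(x)z_t(x,t)\,d\Gamma. \tag{2.2}$$
For $u=0$ this is the boundary value problem of [6], and (2.2) is one weighted average of the measurement used there. We assume that, for some $g_1>0$,
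$$|f(0,X)|\le g_1,\qquad |f(z,X)-f(z',X')|\le g_1|z-z'|+g_1(1+|z|)|X-X'|. \tag{2.3}$$
Every globally Lipschitz $f(z)$ satisfies (2.3). Let $H^1_D$ be the space of $H^1(\Omega)$ functions that vanish on $\Gamma_D$, and set
$$\mathcal H=H^1_D\times L^2(\Omega),\qquad \mathcal H_{-1}=L^2(\Omega)\times(H^1_D)'.$$

We call the $2n$ indices $i=(p,\pm)$ *slots*. For a function $U(s)$ that vanishes for $s<0$, define
$$s_i(X)=t-1\pm x_p,\qquad c_i(x)=\pm\beta_pb_p(x),\qquad v[U]=\sum_i c_i\,U(s_i).$$
If $U$ is smooth, then $v=v[U]$ has zero initial data, vanishes on $\Gamma_D$ and satisfies
$$v_{tt}-\Delta v=\mu^2v,\qquad \partial_\nu v|_{\Gamma_N}=b\,[U'(t)+U'(t-2)],\qquad \mu^2=\frac{(n-1)\pi^2}4. \tag{2.4}$$
Accordingly, an *input* is a distribution
$$u(t)=U'(t)+U'(t-2),\qquad U\in L^2(0,T),\quad U=0\ \text{ for } s<0.\tag{2.5}$$
Every $u\in L^1(0,T)$ has this form with $U$ bounded. The solution of (2.1) is $z=v[U]+w$, where
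$$w_{tt}=\Delta w+f(w+v[U],X)-\mu^2v[U] \tag{2.6}$$
with homogeneous boundary conditions and initial state $(z_0,z_1)\in\mathcal H$.

Since $v[U]\in C([0,T];L^2(\Omega))$, equation (2.6) has a unique mild solution in $C([0,T];\mathcal H)$ [15, Theorem 6.1.2]. By Gronwall's inequality it depends continuously on $U\in L^2$, and
$$\|w\|_{H^1(Q)}+\|z\|_{L^2(Q)}\le C \tag{2.7}$$
for initial states in a bounded subset of $\mathcal H$. The output is the derivative of $\int_{\Gamma_N}bz\,d\Gamma\in L^2(0,T)$, so $y\in H^{-1}(0,T)$.

From now on $\theta=T-2>0$, unless stated otherwise. We compare two solutions $z,\tilde z$ that have the same input, nonlinearities $f,\tilde f$ subject to (2.3), and outputs $y,\tilde y$. Put
$$e=z-\tilde z=w-\tilde w,\qquad F(a,X)=f(z(X)+a,X)-\tilde f(\tilde z(X)+a,X).$$
Then $e$ is a finite-energy solution of $e_{tt}=\Delta e+F(0,X)$ with homogeneous boundary conditions.

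**Lemma 1.** *For every $\psi\in C_c^\infty(0,\theta)$,*
$$\int_Q\big(F(0,X)-\mu^2e\big)\,v[\psi]\,dX=-\langle y-\tilde y,\ \psi+\psi(\cdot-2)\rangle. \tag{2.8}$$

*Proof.* The function $v[\psi]$ vanishes on $\Gamma_D$ and near $t=0$ and $t=T$. Use it as a test function for $e$. Green's formula and (2.4) give
$$\int_QF(0,X)v[\psi]=\mu^2\int_Qe\,v[\psi]+\int_0^T[\psi'(t)+\psi'(t-2)]\int_{\Gamma_N}be\,d\Gamma\,dt.$$
Integration by parts in $t$ yields (2.8). $\square$

### 2.2 Construction of the input

Put $\gamma=1/(8n)$. We first build a signal $U_h$ that probes the region
$$Q_0=\{X:\ x\in\Omega,\ \ 0<t-1-\max_px_p<\theta\}$$
at a small resolution $h$. How small $h$ must be depends only on $n$, $T$ and the $\beta_p$.

*Centres.* A centre is a point $X^0\in h\mathbb Z^{n+1}$ such that
$$1-h^\gamma\ge x^0_1>\dots>x^0_n\ge h^\gamma,\qquad 2h\le t^0-1-x_1^0\le\theta-2h,$$
$$|k\cdot x^0|>4h\quad\text{for all }k\in\mathbb Z^n\text{ with }0<\textstyle\sum_p|k_p|\le4. \tag{2.9}$$
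Consider the cubes $|X-X^0|_\infty<h$ and their images under permutations of the spatial coordinates. They lie in $Q$, have bounded overlap, and cover $Q_0$ up to a set of measure $O(h^\gamma)$.

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. A centre has $2n$ *envelopes*
$$\chi_i(s)=\chi\big((s-s_i(X^0))/h\big).$$
Their supports lie in $(h,T)$ and are disjoint by (2.9). The envelope of the slot $i_*=(1,-)$ is supported in $(0,\theta)$. It is reserved for the test function in (2.8).

*Probes and tones.* A probe is a pair $E=(X^0,A)$, where $X^0$ is a centre and
$$A=(A_i)_{i\ne i_*}\in h\mathbb Z^{2n-1},\qquad |A|_\infty\le h^{-\gamma}.$$
A tone is a pair $(E,i)$ with $i\ne i_*$. Number the tones $m=1,\dots,N$. Then $N\le Ch^{-3n-1}\le h^{-4n}$. The tone $m=(E,i)$ with $i=(r,\pm)$ has envelope $\chi_m=\chi_i$ and amplitude $a_m=\pm A_i/b_r(x^0)$. Since $b_r(x^0)\ge h^{\gamma(n-1)}$, we have $|a_m|\le h^{-1/8}$.

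*Frequencies.* Give each probe integers $\omega_1^E,\dots,\omega_n^E$ with zero sum, in such a way that for integer coefficients
$$\sum_{E,r}k^E_r\omega^E_r=0,\quad\sum_{E,r}|k^E_r|\le n+1\quad\Longrightarrow\quad k_1^E=\dots=k^E_n\ \text{ for each }E. \tag{2.10}$$
To do this, choose the numbers $\omega^E_r$ with $r\ge2$ one after another. Each time take the least positive integer that creates no nontrivial integer relation with sum of absolute coefficients at most $n^2$. At most $n^2(2N+1)^{n^2}$ values are forbidden at any step. Then set $\omega_1^E=-\sum_{r\ge2}\omega_r^E$. Substituting this into a relation gives (2.10). The tone $m=(E,(r,\pm))$ has frequency $\omega_m=\omega_r^E$.

*Pulses.* Put
$$\kappa=h^{4n+1},\qquad \delta=\kappa^{2n-1}h^{n+2},\qquad\lambda=h^{-2}\delta^{-1},$$
so that $\kappa N\le h$. Define the duty cycle of a tone and the test wave of a probe by
$$d_m(s)=\kappa\chi_m(s)\big(1+\cos\lambda\omega_ms\big),\qquad\psi_E(s)=\chi_{i_*}(s)\cos\lambda\omega_1^Es.$$
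There is $K_0$, depending only on $n$, such that $R=h^{-K_0}$ bounds $N+1$, $1/\delta$ and the $C^1$ norms of all $d_m$ and $\psi_E$. Set $\Lambda=R^{(8n+4)(2n+3)}$.

Let $P_m(s)=1$ if the fractional part of $\Lambda s^2$ belongs to
$$[\,2\kappa(m-1),\ 2\kappa(m-1)+d_m(s)\,),$$
and $P_m(s)=0$ otherwise. For each $s$ at most one $P_m(s)$ is nonzero. Define
$$U_h=\sum_ma_mP_m .$$

The function $U_h$ vanishes unless $h<s<T$ and the fractional part of $\Lambda s^2$ is less than $2h$. This set has measure $O(h)$. For $s\ge h$ both $\Lambda s^2$ and $\Lambda s^2-d_m(s)$ are increasing, so $P_m$ has $O(\Lambda)$ jumps. Hence
$$\|U_h\|_{L^1}\le Ch^{7/8},\qquad\|U_h\|_{L^2}\le Ch^{3/8},\qquad\operatorname{Var}U_h\le C\Lambda^2. \tag{2.11}$$

*Levels.* Choose a small $h_1$ and put $h_{j+1}=\Lambda(h_j)^{-8}=h_j^K$, where $K$ depends only on $n$. Let $s_*\in(0,\theta)$ be a Lebesgue point of $\sum_jU_{h_j}$. The **probing input** is (2.5) with
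$$U=h_1\mathbf 1_{(s_*,T)}+\sum_{j\ge1}U_{h_j}. \tag{2.12}$$
The step at $s_*$ is used only in Section 4. The input depends neither on $f$ nor on the state. By (2.11), $\|U\|_{L^2}$ and $\|u\|_{H^{-1}}$ tend to zero with $h_1$.

### 2.3 Averaging and resonance

The next lemma allows pulses in different slots to be replaced by their duty cycles.

**Lemma 2.** *For every set $S$ of slots, all tones $m_i$ $(i\in S)$ and all $H\in BV(Q)$,*
$$\Big|\int_QH\Big[\prod_{i\in S}P_{m_i}(s_i)-\prod_{i\in S}d_{m_i}(s_i)\Big]dX\Big|\le CR^{-2n-3}\|H\|_{BV}.$$

*Proof.* We use two classical estimates.

- Van der Corput's lemma [21, Ch. VIII]: if $\phi$ is real and $|\phi''|\ge\Lambda$ on an interval, then the integral of $\exp(\mathrm i\phi)$ over it is $O(\Lambda^{-1/2})$.
- The Erdős–Turán–Koksma inequality [3]: for a probability measure $\mathfrak m$ on $\mathbb R^{2n}/\mathbb Z^{2n}$ and an integer $J\ge1$, the measure of any product of intervals differs from its volume by at most $C\big(J^{-1}+\sum_{0<|k|_\infty\le J}|\hat{\mathfrak m}(k)|\big)$.

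Partition $Q$ into boxes $B$ with sides comparable to $\ell=\Lambda^{-1/4}$. For $k\in\mathbb Z^{2n}\setminus\{0\}$ the quadratic polynomial $\phi=\sum_ik_is_i^2$ satisfies
$$\phi_{x_px_p}=2(k_{p,+}+k_{p,-}),\qquad\phi_{x_pt}=2(k_{p,+}-k_{p,-}).$$
Its Hessian therefore has an eigenvalue of modulus at least $2$. Apply van der Corput's lemma on lines parallel to the corresponding eigenvector. The mean of $\exp(2\pi\mathrm i\Lambda\phi)$ over $B$ is then $O(\Lambda^{-1/2}/\ell)=O(\Lambda^{-1/4})$.

Let $\mathfrak m$ be the distribution of $(\Lambda s_i^2)_i$ modulo $1$ on $B$, and take $J$ comparable to $\Lambda^{1/(8n+4)}=R^{2n+3}$. Every product of intervals receives its volume up to $O(R^{-2n-3})$. Each $d_{m_i}(s_i)$ varies by $O(R\ell)=O(R^{-2n-3})$ on $B$. Bounding it by its minimum and maximum on $B$, we find that the bracket in the lemma has mean $O(R^{-2n-3})$ over $B$.

Finally, replace $H$ by its mean on each box. By Poincaré's inequality the total error is at most $C\ell\|H\|_{BV}$. $\square$

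The duty cycles contain the tones of all probes at once. The following lemma shows that a test wave resonates only with its own probe.

**Lemma 3.** *Fix a probe $E$. Place its test wave in a slot $i_0$, and place arbitrary tones $m_i$ in the slots of a set $S$. For signs $\epsilon_0,\epsilon_i\in\{\pm1\}$ let*
$$\Phi=\epsilon_0\omega_1^Es_{i_0}+\sum_{i\in S}\epsilon_i\omega_{m_i}s_i .$$
*Assume that $\Phi$ is constant and that $\chi_{i_*}(s_{i_0})\prod_{i\in S}\chi_{m_i}(s_i)\ne0$ at some point of $Q$. Then all the signs are equal, and there is a permutation $\sigma$ such that:*

- *$i_0=(\sigma(1),-)$, and $S$ consists of all the other slots;*
- *each slot $(\sigma(r),\pm)\in S$ carries the tone $(E,(r,\pm))$.*

*Conversely, $\Phi\equiv0$ for each such arrangement.*

*Proof.* Let $\xi_i$ be the total coefficient of $s_i$ in $\Phi$. The phase is constant if and only if
$$\xi_{q,+}=\xi_{q,-}\ \text{ for all }q,\qquad\sum_q\xi_{q,+}=0, \tag{2.13}$$
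and then $\Phi\equiv0$. This proves the converse. By (2.10), in a relation with at most $n+1$ terms the terms of each probe cancel separately, and a single term cannot cancel.

Let $p$ be the direction of $i_0$, and let $i_0'$ be the other slot in this direction. The slot $i_0$ carries no tone of $E$, because the envelopes of $E$ are disjoint. The relation $\xi_{i_0}=\xi_{i_0'}$ has at most three terms. Hence $i_0'$ carries a tone of $E$, and $i_0$ carries no tone at all.

Each envelope of $E$ is centred at $t^0-1+\alpha$ with $\alpha\in\{\pm x_r^0\}$. Only the test wave has $\alpha=-x_1^0$. Let $\alpha'$ be the value for the tone in $i_0'$.

Suppose that a tone of $E$ occurs in a direction $q\ne p$. By (2.13) both slots of this direction carry tones of $E$, with values $\alpha_+$ and $\alpha_-$. Since $s_{q,+}+s_{q,-}=s_{p,+}+s_{p,-}$, we obtain
$$|\alpha_++\alpha_-+x_1^0-\alpha'|<4h.$$
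By (2.9) this expression vanishes as a formal combination of the $x_r^0$. Neither $\alpha_+$ nor $\alpha_-$ equals $-x_1^0$. Therefore $\alpha'=x_1^0$ and $\alpha_+=-\alpha_-$. As $s_{q,+}\ge s_{q,-}$, we have $\alpha_\pm=\pm x^0_{r(q)}$ for some $r(q)\ge2$.

The part of the last relation in (2.13) that belongs to $E$ now reads
$$\epsilon_0\omega^E_1+\sum_q\epsilon_{q,+}\omega^E_{r(q)}=0,$$
where the sum has at most $n-1$ terms. By (2.10) each $\omega_r^E$ has coefficient $\epsilon_0$. So all directions $q\ne p$ occur, $q\mapsto r(q)$ is a bijection onto $\{2,\dots,n\}$, and by (2.13) all signs are equal. Finally, $\alpha'=x_1^0$ and $s_{p,+}\ge s_{p,-}$ give $i_0=(p,-)$. $\square$

## 3 Observability of n-D wave equation

**Definition 1.** The system (2.1), (2.2) is *observable in time $T$ under the input $u$* if the output on $(0,T)$ determines the initial state in $\mathcal H$. It is *Hölder observable with exponent $\alpha>0$* if for every $M$ there is $C$ such that
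$$\|(z_0-\tilde z_0,\ z_1-\tilde z_1)\|_{\mathcal H_{-1}}\le C\,\|y-\tilde y\|_{H^{-1}(0,T)}^{\alpha} \tag{3.1}$$
for all initial states of $\mathcal H$-norm at most $M$.

### 3.1 Interior information contained in the output

In this subsection $f$ and $\tilde f$ may differ. Put $L=n!+2n-2$.

**Proposition 1.** *Apply the probing input (2.12). Let $h=h_j$ and $\|y-\tilde y\|_{H^{-1}}\le h_{j+1}$. Then*
$$\int_{Q_0}|D_\rho^LF(a,X)|\,dX\le Ch^\gamma\qquad\text{for }0<\rho\le1,\ \ |a|\le h^{-\gamma/2}. \tag{3.2}$$

*Proof.* **Step 1: removing the other levels.** Write $U=U^c+U_h+U^f$, where $U^c$ contains the step and the levels before $j$. By (2.11) and the choice of the levels,
$$\operatorname{Var}U^c\le Ch^{-1/4},\qquad\|U^f\|_{L^1}\le C\delta .$$
Define
$$G(a,X)=f(w+v[U^c]+a,X)-\tilde f(\tilde w+v[U^c]+a,X).$$
This function is $2g_1$-Lipschitz in $a$. By (2.3) and (2.7),
$$\|G(a(\cdot),\cdot)\|_{BV}\le Ch^{-1/4}\quad\text{whenever }\|a(\cdot)\|_{C^1(\bar Q)}=O(h^{-1/8}). \tag{3.3}$$
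We also use the elementary bound
$$\Big|\int_QH\exp(\mathrm i\lambda\Phi)\,dX\Big|\le C\lambda^{-1}\|H\|_{BV}, \tag{3.4}$$
valid for affine $\Phi$ with a nonzero integer gradient. It follows by extending $H$ by zero and integrating by parts.

Fix a probe $E=(X^0,A)$ and put $\zeta=v[\psi_E]$. Then $|\zeta|\le C$ and $\|\zeta\|_{C^1}\le CR$. The right-hand side of (2.8) is $O(Rh_{j+1})=O(\delta)$. By (3.4), $\int_Qe\zeta=O(h^{-1}\lambda^{-1})=O(\delta)$. Dropping $v[U^f]$ from the arguments of $f$ and $\tilde f$ costs $O(\delta)$. Hence
$$\int_Q\zeta\,G(v[U_h],X)\,dX=O(\delta).$$

**Step 2: averaging.** At most one pulse is active in each slot, so we have the exact identity
$$G(v[U_h],X)=\Big[\prod_i\Big(1+\sum_mP_m(s_i)D_{c_ia_m}\Big)G\Big](0,X).$$
Expand the product and multiply by $\zeta$. We get at most $R^{2n}$ terms of the form $H\prod_{i\in S}P_{m_i}(s_i)$, with $\|H\|_{BV}\le CR^2$ by (3.3). By Lemma 2, replacing each $P_m$ with $d_m$ changes the integral by $O(1/R)=O(\delta)$. Thus
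$$\int_Q\zeta\,\Big[\prod_i\Big(1+\sum_md_m(s_i)D_{c_ia_m}\Big)G\Big](0,X)\,dX=O(\delta). \tag{3.5}$$

**Step 3: resonance.** Split each $d_m$ into its non-oscillating part $\kappa\chi_m$ and two exponentials. Split $\zeta$ into $4n$ exponentials. A term of (3.5) that contains $k$ tones has the form $\kappa^kH\exp(\mathrm i\lambda\Phi)$, where $\|H\|_{BV}\le Ch^{-2}$ and $\Phi$ is as in Lemma 3.

The sum of the factors $\kappa^k$ over all terms is at most $4n(1+3\kappa N)^{2n}\le C$. By (3.4), the terms with nonconstant $\Phi$ contribute $O(h^{-2}/\lambda)=O(\delta)$.

Lemma 3 lists the remaining nonzero terms. To write them down, put $W(X)=\prod_i\chi_i(s_i(X))$, using the $2n$ envelopes of $X^0$. Then $0\le W\le1$, the support of $W$ lies in $|X-X^0|_\infty<h$, and $\int W\ge ch^{n+1}$. Let $\sigma X$ be the point with time $t$ whose $\sigma(r)$-th spatial coordinate is $x_r$.

In a resonant term the slot $i_0$ contributes either the factor $1$ or a non-oscillating factor $\kappa\chi_mD_{c_{i_0}a_m}$. Any product of the differences involved, applied to $G$, is $O(h^{-1/8})$. So the terms of the second kind add up to $O(\kappa N\cdot\kappa^{2n-1}h^{n+1}h^{-1/8})$. After the change of variables $X\mapsto\sigma X$, the terms of the first kind add up to
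$$-2^{1-2n}\kappa^{2n-1}\sum_\sigma\beta_{\sigma(1)}\int W\,b_1(x)\Big[\prod_{i=(r,\pm)\ne i_*}D_{\beta_{\sigma(r)}A_i\,b_r(x)/b_r(x^0)}\,G\Big](0,\sigma X)\,dX .$$

On the support of $W$ we have $b_r(x)/b_r(x^0)=1+O(h^{1-\gamma(n-1)})$. Also $|A_i|\le h^{-\gamma}$ and $b_1(x^0)\ge h^{1/8}$. Divide by $\kappa^{2n-1}b_1(x^0)\int W$ and replace these ratios by $1$, at a cost $O(h^{7/8})$. With
$$G_\sigma(a)=\frac{\int W(X)\,G(a,\sigma X)\,dX}{\int W}$$
we arrive at
$$I(A):=\sum_\sigma\beta_{\sigma(1)}\Big[\prod_{i=(r,\pm)\ne i_*}D_{\beta_{\sigma(r)}A_i}\,G_\sigma\Big](0)=O(h^{3/4}). \tag{3.6}$$
The functions $G_\sigma$ do not depend on $A$ and are uniformly Lipschitz. Therefore (3.6) extends from the grid to all real $A$ with $|A|_\infty\le h^{-\gamma}$.

**Step 4: separating the permutations.** Fix a permutation $\tau$ and set $A_{r,-}=\rho/\beta_{\tau(r)}$ for $r\ge2$. Regard $I$ as a function of $B=(A_{1,+},\dots,A_{n,+})$, and write $\beta^\sigma=(\beta_{\sigma(1)},\dots,\beta_{\sigma(n)})$. Apart from terms that are each independent of at least one coordinate of $B$, the function $I$ equals
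$$\sum_\sigma H_\sigma(\beta^\sigma\cdot B),\qquad H_\sigma=\beta_{\sigma(1)}\prod_{r\ge2}D_{\rho\beta_{\sigma(r)}/\beta_{\tau(r)}}G_\sigma .$$

The vectors $\beta^\sigma$ are distinct and have the same positive sum of coordinates, so no two are parallel. For $\sigma\ne\tau$ choose $l_\sigma\in\mathbb R^n$ with $\beta^\sigma\cdot l_\sigma=0$ and $\beta^\tau\cdot l_\sigma=1$. Let $\mathbf e_r$ be the coordinate vectors.

Apply to $I$ the $n!-1$ differences with steps $\rho l_\sigma$ and the $n$ differences with steps $\rho\mathbf e_r/\beta_{\tau(r)}$. They annihilate every term except $H_\tau$. Evaluate at $B=a\mathbf e_1/\beta_{\tau(1)}$. All amplitudes involved are $O(h^{-\gamma/2})$, so (3.6) gives
$$D_\rho^LG_\tau(a)=O(h^{3/4}).$$

**Step 5: summation.** We have shown that, on each permuted cube of Section 2.2, the $W$-weighted mean of $D_\rho^LG(a,\cdot)$ is $O(h^{3/4})$. By Poincaré's inequality, bounded overlap and (3.3), the $L^1$ norm of this function on the union of the cubes is $O(h^{3/4}+h\cdot h^{-1/4})$.

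The rest of $Q_0$ has measure $O(h^\gamma)$, and $|D^L_\rho G|\le C$ because $\rho\le1$. Finally,
$$\|F(a,\cdot)-G(a,\cdot)\|_{L^1(Q)}\le C\|U-U^c\|_{L^1}\le Ch^{7/8}.$$
This proves (3.2). $\square$

### 3.2 Hölder observability in any time $T>2$

The map $(x,s)\mapsto(x,s+1+\max_px_p)$ is bi-Lipschitz from $\Omega\times(0,\theta)$ onto $Q_0$. Hence the usual trace and Poincaré inequalities hold on $Q_0$. Since $Q_0$ separates $t=0$ from $t=T$, the error on $Q_0$ controls the initial error.

**Lemma 4.** *Let $e$ be a finite-energy solution of $e_{tt}=\Delta e+ge$ with homogeneous boundary conditions and $|g(X)|\le g_1$. Then*
$$\|(e(0),e_t(0))\|_{\mathcal H_{-1}}\le C\|e\|_{L^2(Q_0)}^{1/2}\|e\|_{H^1(Q_0)}^{1/2}.$$

*Proof.* Choose $\eta\in C^\infty(\bar Q)$ equal to $1$ below and near the lower boundary of $Q_0$, and equal to $0$ above and near its upper boundary. Let $\varphi$ solve the same equation with initial state $(\varphi_0,\varphi_1)$ of unit $\mathcal H$-norm. Then $\|\varphi\|_{H^1(Q)}\le C$.

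Test the equation for $e$ with $\eta\varphi$, test the equation for $\varphi$ with $\eta e$, and subtract. With the vector field $Y=\nabla\eta\cdot\nabla-\eta_t\partial_t$ we get
$$\begin{aligned}\int_\Omega\big(e_t(0)\varphi_0-e(0)\varphi_1\big)&=\int_{Q_0}(\varphi\,Ye-e\,Y\varphi)\\&=-\int_{Q_0}e\,(2Y\varphi+\varphi\operatorname{div}Y)+\int_0^T\!\!\int_{\Gamma_N}e\varphi\,\partial_\nu\eta .\end{aligned}$$
The claim follows from the trace inequality $\|e\|^2_{L^2(\partial Q_0)}\le C\|e\|_{L^2(Q_0)}\|e\|_{H^1(Q_0)}$. $\square$

**Theorem 1.** *Let $n\ge2$ and $T>2$. Let $f$ satisfy (2.3), and assume that $f(\cdot,X)$ is not affine for any $X\in\bar Q$. Then, under the probing input (2.12), the system (2.1), (2.2) is Hölder observable in time $T$. The exponent depends only on $n$.*

*Proof.* Here $\tilde f=f$. Write $f_\rho=D_\rho^Lf$. We claim that there are a finite set $\mathcal R\subset(0,1]$ and constants $c,r_0,e_0>0$ such that
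$$\sum_{\rho\in\mathcal R}\int_{-r_0}^{r_0}|f_\rho(s,X)-f_\rho(s-d,X)|\,ds\ge c|d|\qquad\text{for }|d|\le e_0,\ X\in\bar Q. \tag{3.7}$$

Fix $X$ and suppose that $f_\rho(\cdot,X)$ is constant for every $\rho\in(0,1]$. Dividing by $\rho^L$ and letting $\rho\to0$ gives $\partial_s^{L+1}f(\cdot,X)=0$ in distributions. A Lipschitz polynomial is affine, which contradicts the assumption.

So there are $\rho$ and $\varphi\in C_c^\infty(\mathbb R)$ with $\int f_\rho(s,X)\varphi'(s)\,ds\ne0$. The function
$$\frac{\partial}{\partial d}\int f_\rho(s-d,X')\varphi(s)\,ds=\int f_\rho(s,X')\varphi'(s+d)\,ds$$
is continuous in $(d,X')$, hence bounded away from zero near $(0,X)$. Compactness of $\bar Q$ gives (3.7).

Let $\varepsilon=\|y-\tilde y\|_{H^{-1}}\le h_{j+1}$ and $h=h_j$. We may assume $h^{-\gamma/2}\ge2r_0$, since otherwise (3.8) below is trivial. Note that
$$D_\rho^LF(a,X)=f_\rho(z+a,X)-f_\rho(z+a-e,X).$$
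Integrate (3.2) over $|a|\le h^{-\gamma/2}$ and sum over $\rho\in\mathcal R$. Where $|z|\le\frac12h^{-\gamma/2}$, the values $z+a$ cover $[-r_0,r_0]$, so (3.7) applies. The remaining set has measure $O(h^\gamma)$ by (2.7). Thus
$$\int_{Q_0\cap\{|e|\le e_0\}}|e|\,dX\le Ch^{\gamma/2}.$$

Large values of $e$ need a separate argument, because $f$ may be periodic. Put $\bar e=\min(|e|,e_0)$. The function $\bar e^2$ vanishes on $\Gamma_D$. Poincaré's inequality in $W^{1,1}(Q_0)$ gives
$$\int_{Q_0}\bar e^2\le C\int_{Q_0}|\nabla_X\bar e^2|\le C\Big(\int_{Q_0\cap\{|e|\le e_0\}}e^2\Big)^{1/2}\|e\|_{H^1(Q)}\le Ch^{\gamma/4}.$$
Hence $Q_0\cap\{|e|>e_0\}$ has measure $O(h^{\gamma/4})$. By Hölder's inequality and the embedding $H^1(Q)\subset L^{2(n+1)/(n-1)}(Q)$, we obtain $\|e\|_{L^2(Q_0)}\le Ch^{\gamma/(4n+4)}$.

Since $F(0,X)=ge$ with $|g|\le g_1$, Lemma 4 yields
$$\|(e(0),e_t(0))\|_{\mathcal H_{-1}}\le Ch_j^{\gamma/(8n+8)}. \tag{3.8}$$

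If $\varepsilon=0$, let $j\to\infty$. If $0<\varepsilon\le h_2$, choose $j$ with $h_{j+2}<\varepsilon\le h_{j+1}$. Then $h_j<\varepsilon^{1/K^2}$, and (3.1) holds with $\alpha=\gamma/((8n+8)K^2)$. For $\varepsilon>h_2$ it follows from the bound on the initial states. $\square$

### 3.3 Sharpness of the conditions

**Proposition 2.** *Let $n\ge2$ and $T>0$. The system is not observable in any of the following cases:*

1. *$f=f(z)$ is affine, and the input is arbitrary. This remains true if (2.2) is replaced by finitely many time-invariant linear functionals of $(z,z_t)$.*
2. *$T<2$, $f$ satisfies (2.3), and the input is arbitrary. This remains true if $z$ is measured on all of $\Gamma_N$.*
3. *$u=0$, and $f=f(z)$ is odd and Lipschitz.*

*Moreover, for every input with $U$ bounded, in particular for every $u\in L^1(0,T)$, there is a smooth non-affine Lipschitz $f(z)$ for which the system is not observable.*

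*Proof.* The eigenfunctions of $-\Delta$ are $\varphi_k=\prod_p\sin(k_p\pi x_p/2)$ with positive odd $k_p$, and the eigenvalues are $\pi^2|k|^2/4$. If all $k_p\ge3$, then $\int_{\Gamma_N}b\varphi_k\,d\Gamma=0$.

(1) The multiplicities are unbounded, since $2\cdot5^l$ is a sum of two positive odd squares in $l+1$ ordered ways. So some eigenfunction $\varphi$ has both $(\varphi,0)$ and $(0,\varphi)$ annihilated by all the functionals. The error equation is linear, does not contain $u$, and has nonzero solutions $c(t)\varphi(x)$.

(2) Perturb $w$ at time $T/2$ by a smooth bump supported in $\Omega\cap\{\max_px_p<1-T/2\}$. Solve (2.6) forward and backward. By finite speed of propagation, the error vanishes near $\Gamma_N$ throughout $[0,T]$.

(3) Consider the functions that, in each variable, are even about $1/3$ and odd about $2/3$. They form the closed span of the $\varphi_k$ with all $k_p$ divisible by $3$. This space is preserved by the linear wave group and by an odd $f$. Every solution that starts in it has $y=0$.

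For the last assertion, the solution with $f=0$ and zero initial state is $v[U]+\sum_p\beta_pb_p(x)Z(x_p,t)$. Here $Z$ is a finite-energy solution of a 1-D equation, hence bounded. So this solution is bounded. Adding $\varphi_{(3,\dots,3)}\cos(3\pi\sqrt n\,t/2)$ gives a second bounded solution with the same output. Choose a smooth non-affine Lipschitz $f$ that vanishes on the ranges of both. $\square$

**Corollary 1.** *Let $n\ge2$, let $f=f(z)$ be globally Lipschitz, and let $T\ne2$. Some input makes (2.1), (2.2) observable in time $T$ if and only if $T>2$ and $f$ is not affine.*

**Remark 1.** The norm of $\mathcal H_{-1}$ in (3.1) cannot be replaced by the energy norm. Take initial errors $(0,\varphi_k)$ with all $k_p\ge3$ and $|k|\to\infty$. The corresponding free mode gives no output and tends to zero in $L^2$. By Gronwall's inequality the rest of the error tends to zero in energy, so $y-\tilde y\to0$ in $H^{-1}$.

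**Remark 2.** For $f=0$ and $T<2\sqrt n$, estimate (3.1) fails even if $z_t$ is measured on all of $\Gamma_N$. Reflect oddly to $(-1,1)^n$ and take an antisymmetrized Gaussian packet [17] that travels along an interior segment of length $T$. At frequency $\omega$ and unit energy, its $\mathcal H_{-1}$ norm is of order $1/\omega$, whereas its boundary values decay faster than any power of $1/\omega$. Thus for $2<T<2\sqrt n$ the nonlinear system with one sensor satisfies an estimate that the linear system with a distributed sensor does not.

**Remark 3.** With Dirichlet actuation the input is an ordinary $L^2$ function. Prescribe $z=bu$ on $\Gamma_N$, measure $y=\int_{\Gamma_N}b\,\partial_\nu z\,d\Gamma$, and use $\sin\pi x_q$ in the definition of $b_p$. Then $\mu^2=(n-1)\pi^2$ and $u(t)=U(t)-U(t-2)$. The right-hand side of (2.8) becomes $-\langle y-\tilde y,\psi-\psi(\cdot-2)\rangle$. The rest of the proof is unchanged. So Theorem 1 holds with $\mathcal H=H_0^1\times L^2$, for an input of arbitrarily small $L^2(0,T)$ norm.

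**Example 1.** Let $n=2$ and $f=g_1\sin z$. The table compares the times certified in [6] with those of Theorem 1. The two rows concern different properties: [6] gives Lipschitz stability in energy without an input, whereas Theorem 1 gives (3.1) under probing.

| $g_1$ | 0 | 0.01 | 0.1 | 0.3 |
|---|---|---|---|---|
| Distributed measurement [6] | 3.28 | 4.3 | 12.2 | 38 |
| One scalar output | never | any $T>2$ | any $T>2$ | any $T>2$ |

The last row is the same for every $g_1>0$.

## 4 Recovery of an unknown nonlinearity

The probing input does not depend on $f$, and Proposition 1 allows $f\ne\tilde f$. The same experiment can therefore identify the model. If $f$ depends on $x$, a stationary shift of the state is invisible, as is familiar from semilinear inverse problems [22]. This is the only ambiguity.

**Theorem 2.** *Let $n\ge2$ and $T>2$, and apply the probing input (2.12). Let $f(z,x)$ and $\tilde f(z,x)$ be time-independent and satisfy (2.3), with $f(\cdot,x)$ non-affine for almost every $x$. Let both initial states belong to $\mathcal H$. Then $y=\tilde y$ on $(0,T)$ if and only if there is $e_*\in H^1_D$, with $\Delta e_*\in L^2(\Omega)$ and $\partial_\nu e_*=0$ on $\Gamma_N$, such that*
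$$z_0=\tilde z_0+e_*,\qquad z_1=\tilde z_1,\qquad\tilde f(s,x)=f(s+e_*(x),x)+\Delta e_*(x) \tag{4.1}$$
*for all $s$ and almost all $x$. If $f$ and $\tilde f$ depend only on $z$, then $y=\tilde y$ implies $f=\tilde f$ on $\mathbb R$ and $(z_0,z_1)=(\tilde z_0,\tilde z_1)$.*

*Proof.* If (4.1) holds, then $z=\tilde z+e_*$ and the outputs agree.

Conversely, let $y=\tilde y$. Let $j\to\infty$ in (3.2) for rational $a$ and $\rho$. By continuity in these variables, $D_\rho^LF(\cdot,X)=0$ for all $\rho\in(0,1]$ and almost every $X\in Q_0$. So $F(\cdot,X)$ is a Lipschitz polynomial, hence affine. Equivalently, $e(X)$ belongs to
$$Z_x=\{c\in\mathbb R:\ f(\cdot+c,x)-\tilde f(\cdot,x)\text{ is affine}\}.$$

This set is a coset of the closed group of periods of the distribution $\partial_s^2f(\cdot,x)$. If that group were $\mathbb R$, then $f(\cdot,x)$ would be a polynomial, hence affine. Thus $Z_x$ is discrete for almost every $x$. Since $e(x,\cdot)$ is continuous for almost every $x$, we have $e(X)=e_*(x)$ on $Q_0$.

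Every point of $\bar\Omega$ has a neighbourhood $O$ such that $(O\cap\Omega)\times I\subset Q_0$ for some interval $I$. Use the weak equation for $e$ on such products, together with a partition of unity. This shows that $e_*\in H_D^1$, that $\Delta e_*\in L^2$ with $\partial_\nu e_*=0$ on $\Gamma_N$, and that $-\Delta e_*=F(0,X)$ on $Q_0$. Consequently the affine function
$$s\mapsto f(s+e_*(x),x)-\tilde f(s,x)+\Delta e_*(x) \tag{4.2}$$
vanishes at $s=\tilde z(X)$ for almost every $X\in Q_0$.

We show that, for almost every $x$, the function $\tilde z(x,\cdot)$ is not essentially constant on the time section of $Q_0$. Let $x_p$ be the largest coordinate of $x$, and put $t_*=1+x_p+s_*$. Then $(x,t_*)\in Q_0$ and $s_{p,-}=s_*$ at this point. The other $s_i$ have the form $s_*+x_p\pm x_q$, and for almost every $x$ they are Lebesgue points of $U$.

By (2.12), the one-sided mean values of $v[U](x,\cdot)$ at $t_*$ differ in modulus by $\beta_pb_p(x)h_1>0$. As $\tilde w(x,\cdot)$ is continuous, $\tilde z(x,\cdot)$ is not essentially constant. Hence (4.2) has two distinct zeros and vanishes identically.

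It follows that $z$ and $\tilde z+e_*$ solve the same equation with the same input and coincide on $Q_0$. By Lemma 4 their initial states coincide. This proves (4.1).

If $f$ and $\tilde f$ depend only on $z$, then $e_*\in H^1_D$ takes values in one discrete set. It is therefore constant, and the Dirichlet condition gives $e_*=0$. $\square$

## 5 Conclusions

On the unit hypercube with $n\ge2$, every globally Lipschitz non-affine nonlinearity $f(z)$ makes the wave equation observable from the single output (2.2), under one probing input that is independent of $f$. The time threshold is $2$ in every such dimension. The state is recovered with Hölder stability in $\mathcal H_{-1}$ on sets of bounded energy, and the same record determines $f$.

The case $T=2$ and the best Hölder exponent remain open, and no recursive observer has been constructed. A rough input is necessary to serve all non-affine $f$ at once. We do not know whether a smooth input suffices for a fixed nonlinearity such as $\sin z$.
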